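\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title{The Price of an Unknown Covariance for Inference on the Mean Function of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} Suppose that $n$ Gaussian random functions on $[0,1]^d$, of smoothness $r$, are recorded at $N$ common points with unknown and unequal error variances. We determine how much is lost by not knowing the covariance, simultaneously for all classes of mean functions and all bounded losses. Put $a=2r/d$. One procedure can match, at every covariance, the minimax risk of an oracle who knows that covariance and has $(1-o(1))n$ subjects if and only if $N=o(n^{\max(1,a)})$. For all $N$, the factor lost in sample size has the exact order
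\[
1+n^{-1}\min\{N,(nN)^{1/(a+1)}\}+Nn^{-a-1}.
\]
Below the threshold, every faster than root-$n$ rate available to the oracle is attainable, including rates for neural network estimators. Above it, this fails even for a constant mean. The proof adds noise to the sample mean so that its unknown covariance is replaced by a known one.

\vspace{9pt}\noindent\textit{Key words and phrases:} Comparison of experiments; functional data analysis; phase transition; superconvergence; unknown covariance.
\end{quotation}

\section{Introduction}

A sample of curves or images is usually modelled as $n$ independent copies of a random function, each recorded with error at the same $N$ points. The target is the mean function $f_0$. The covariance is a nuisance parameter, but it decides what can be learned about $f_0$. Directions in which subjects vary are observed with accuracy $n^{-1/2}$, and the remaining directions with accuracy $(nN)^{-1/2}$. If the model for $f_0$ links the two kinds of direction, a statistician who knows the covariance can beat the root-$n$ rate. In practice the covariance is unknown and $N$ is much larger than $n$. This paper asks how much is then lost.

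\subsection{Related literature}

Cai and Yuan \cite{CY} and Zhang and Wang \cite{ZW} showed that the squared error of mean estimation reaches $n^{-1}$ once $N$ passes a threshold. Wang, Cao and Shang \cite{WCS} fitted sparse ReLU networks to the compositional classes of Schmidt-Hieber \cite{SH} and asked how the covariance enters the rate. Their bound is $(nN^{\varrho})^{-\theta/(\theta+1)}$, up to logarithms. Here $\theta$ describes the class, and the largest eigenvalue of the normalized covariance matrix is $O(N^{-\varrho})$. For $\varrho>0$ the bound can be smaller than $n^{-1}$, which they call superconvergence. Yan and Yao \cite{YY} pointed out that this eigenvalue does not vanish for a fixed nonzero covariance function. Their bounds for random designs, and the later ones of Li \cite{Li}, contain the term $n^{-1}$. None of these results says whether one procedure can attain the best risk at each individual covariance.

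The value of knowing the covariance has been studied for particular models. For linear models it goes back to Rao's covariance adjustment \cite{Rao}, and for kernel smoothers see \cite{LC,NW}. Portier and Segers \cite{PS} obtained faster than root-$n$ rates in Monte Carlo integration by regression on many control variates. Stein \cite{Stein} removed one unknown variance by two-stage sampling, and Carter \cite{Carter} compared regression experiments with an unknown variance function. Axelrod et al.\ \cite{AGHSV} showed that Gaussian samples can be transformed accurately before their distribution can be learned. Dharamshi et al.\ \cite{DNGBW} describe the obstacles that an unknown covariance creates for procedures that add noise.

Our construction borrows three ideas. An imaginary shift by a random combination of residuals gives unbiased estimators of functions of a normal mean \cite{SND}. Lou, Bresler and Pananjady \cite{LBP1,LBP2} build reductions between experiments from the positive part of a signed kernel. Spherical integrals of the type we meet can be computed by Laplace inversion \cite{KW}.

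\subsection{Our contributions}

We define the price of the unknown covariance as the smallest factor $M$ with the following property. In every decision problem about the mean, some procedure using $n$ subjects does as well, at every covariance, as the minimax oracle who knows that covariance and has $n/M$ subjects. The class of means need not be convex or smooth.

Theorem \ref{THM:price} gives the order of this price for all $N$ and large $n$, and the exact condition under which it tends to one. When $a=2r/d>1$, the result is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Sampling frequency & $N\ll n^{a}$ & $n^{a}\lesssim N\lesssim n^{a+1+1/a}$ & $N\gtrsim n^{a+1+1/a}$\\
Price & $1+o(1)$ & $\asymp (N/n^{a})^{1/(a+1)}$ & $\asymp N/n^{a+1}$\\
\hline
\end{tabular}
\end{center}
Functional data therefore have a second phase transition. For curves whose mean and paths have smoothness $r>1/2$, the transition of \cite{CY} is at $N\asymp n^{1/(2r)}$, and the new one is at $N\asymp n^{2r}$.

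Substituting an estimated covariance does not prove such a result. To control every procedure, one needs a small error in Frobenius norm, and the $N$ error variances alone contribute $\sqrt{N/n}$. We instead use samples from $\cN(0,S)$ to generate one vector from $\cN(0,I-S)$, without learning $S$. The error is exponentially small and does not depend on the dimension. This allows us to treat the leading modes of variation and all $N$ error variances together (Theorem \ref{THM:std}).

Section \ref{SEC:review} reviews the oracle problem, and Section \ref{SEC:model} gives the model. Section \ref{SEC:main} states the theorems and applies them to superconvergence in two examples. Section \ref{SEC:disc} discusses their scope. The theorems are proved in Section \ref{SEC:supp}.

\section{Review of Decision Problems with Known Covariance}\label{SEC:review}

Fix points $x_1,\ldots,x_N\in[0,1]^d$, and identify a function with its vector of values when convenient. We write $|\cdot|$ for the Euclidean norm and $\|f\|_N=N^{-1/2}|f|$ for the empirical norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product.

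A \emph{decision problem} consists of a parameter set $\Theta$, a mean vector $f_\vartheta\in\R^N$ for each $\vartheta\in\Theta$, an action space, and a loss $\ell(\vartheta,\cdot)$ with values in $[0,1]$. Usually $\vartheta$ is the mean function itself, but it may also carry other components, such as a contrast of interest. Testing is included. So is estimation in any norm, on or off the grid, through the loss $\mathbf 1\{\|\widehat f-f_0\|>h\}$.

For positive definite $\Gamma$, let
\[
\mathcal R(\Gamma)=\inf_{\psi}\sup_{\vartheta\in\Theta}\E\,\ell(\vartheta,\psi(Y)),\qquad Y\sim\cN(f_\vartheta,\Gamma),
\]
where the infimum is over randomized rules. Since one can add independent noise, $\Gamma\preceq\Gamma'$ implies $\mathcal R(\Gamma)\le\mathcal R(\Gamma')$. By sufficiency of the sample mean, an oracle with $n'$ observations of known covariance $\Sigma$ has minimax risk $\mathcal R(\Sigma/n')$. We use this expression for all real $n'>0$.

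\section{Functional Data Analysis Model}\label{SEC:model}

As in \cite{WCS}, the observations are
\begin{equation}\label{EQ:model}
Y_{ij}=f_0(x_j)+\eta_i(x_j)+\tau(x_j)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.
\end{equation}
The $\eta_i$ are independent centred Gaussian processes with covariance function $G$. The $\varepsilon_{ij}$ are independent standard normal variables, independent of the $\eta_i$. Both $G$ and $\tau$ are unknown. Thus $Y_i\sim\cN(f_0,\Sigma)$, where
\[
\Sigma=\bG+T,\qquad \bG=[G(x_j,x_k)]_{j,k=1}^N,\qquad T=\diag(\tau^2(x_1),\ldots,\tau^2(x_N)).
\]
An orthogonal transformation across subjects turns the data into
\begin{equation}\label{EQ:helmert}
\overline Y=f_0+n^{-1/2}R_0\quad\text{and}\quad R_1,\ldots,R_{n-1},
\end{equation}
where $R_0,\ldots,R_{n-1}$ are independent $\cN(0,\Sigma)$ vectors. We call $R_1,\ldots,R_{n-1}$ the residuals.

Let $\mathcal S$ be a class of covariance matrices and let $\delta>0$. Call $M\ge1$ \emph{attainable} if every decision problem has a randomized rule $\psi$ such that
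\begin{equation}\label{EQ:attain}
\sup_{\vartheta\in\Theta}\E_{\vartheta,\Sigma}\,\ell(\vartheta,\psi(Y_1,\ldots,Y_n))\le\mathcal R(M\Sigma/n)+\delta\qquad\text{for all }\Sigma\in\mathcal S .
\end{equation}
The \emph{price} $M_\delta(n,N)$ is the infimum of the attainable $M$. The right side of (\ref{EQ:attain}) involves the true covariance, not the least favourable member of $\mathcal S$. The left side is never smaller than $\mathcal R(\Sigma/n)$.

\section{Main results: The Price of the Unknown Covariance}\label{SEC:main}

Fix $a>0$ and $B\ge1$. Let $e_1,\ldots,e_N$ be a known orthonormal basis of $\R^N$, and let $P_D$ be the projection onto its first $D$ vectors. We make the following assumptions.
\begin{description}
\item[(A1)] $e_1=N^{-1/2}(1,\ldots,1)^\top$, and $\max_j(P_D)_{jj}\le BD/N$ for $1\le D\le N$.
\item[(A2)] $B^{-1}\le\tau^2(x_j)\le B$ for $1\le j\le N$.
\item[(A3)] $\E\|\eta_i-P_D\eta_i\|_N^2\le BD^{-a}$ for $1\le D\le N$.
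\end{description}
From now on the basis satisfies (A1), and $\mathcal S$ consists of all $\Sigma=\bG+T$ satisfying (A2) and (A3).

Assumption (A1) holds for Fourier and cosine bases on a regular grid, and for piecewise polynomial bases on a dyadic grid. Assumption (A2) asks for no smoothness of $\tau$. Assumption (A3) measures the smoothness of the sample paths. For paths that are $r$-H\"older in mean square, it holds with $a=2r/d$ for piecewise polynomials of degree at least $r-1$. Nothing is assumed about eigenvalue gaps or stationarity, and the eigenfunctions of $G$ need not be basis vectors.

\begin{theorem}\label{THM:price}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Let $N=N_n$ and $n\to\infty$. Then $M_\delta(n,N)\to1$ for every $\delta>0$ if and only if $N=o(n^{\max(1,a)})$.
\item[(ii)] Fix $\delta\in(0,1/10]$, and put $D_*=\min\{N,(nN)^{1/(a+1)}\}$. For all $n\ge n_0$ and all $N\ge1$,
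\begin{equation}\label{EQ:price}
M_\delta(n,N)\asymp M_*:=1+\frac{D_*}{n}+\frac{N}{n^{a+1}},
\end{equation}
where $n_0$ and the implied constants depend only on $a$, $B$ and $\delta$.
\end{itemize}
\end{theorem}

In a single recording, at most about $\min(N,N^{1/a})$ basis coefficients of $\eta_i$ rise above the measurement error. Part (i) says that knowing the covariance is asymptotically worthless exactly when this number is $o(n)$.

The upper bounds come from one transformation of the data, which does not depend on the decision problem. An \emph{$(M,\delta)$-standardization} is a randomized statistic $(\widetilde Y,\widehat\Gamma)$, with $\widehat\Gamma$ positive definite, such that for all $f_0\in\R^N$ and $\Sigma\in\mathcal S$,
\begin{equation}\label{EQ:std}
\Pr(\widehat\Gamma\not\preceq M\Sigma)+\E\,\TV\big(\mathrm{Law}(\widetilde Y\mid\widehat\Gamma),\,\cN(f_0,\widehat\Gamma/n)\big)\le\delta .
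\end{equation}
Here $\TV$ is total variation distance. Any method designed for a known covariance can be applied to $\widetilde Y$ with covariance $\widehat\Gamma/n$, and it keeps its guarantee up to probability $\delta$.

\begin{theorem}\label{THM:std}
Assume (A1)--(A3), and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $N=o(n^{\max(1,a)})$ and $M>1$, an $(M,\delta)$-standardization exists for all large $n$.
\item[(ii)] A $(CM_*,\delta)$-standardization exists for all $n\ge n_0$ and $N\ge1$, where $C$ and $n_0$ depend only on $a$, $B$ and $\delta$.
\end{itemize}
\end{theorem}

The next two examples show that the same threshold governs superconvergence in the empirical norm.

\subsection{Example 1: superconvergence below the threshold}

Let $\mathcal K$ be a subset of the compositional class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mathbf K)$ of \cite{SH,WCS}, with $\theta=\min_i2\beta_i^*/t_i$. We use only one property of it. For $0<h\le1$ there is a finite set $\mathcal F_h$ of ReLU networks, within Hausdorff distance $h$ of $\mathcal K$ in the supremum norm, with $\log|\mathcal F_h|\lesssim h^{-2/\theta}$. To obtain it, cover each H\"older component, apply \cite[Lemma 3]{SH}, and approximate each centre by a network.

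Fix $\varrho\in(0,1]$ and $\alpha>0$. Let $\Pi$ be the projection onto the eigenvectors of $\bG/N$ whose eigenvalues exceed $N^{-\varrho}$. Consider the condition
\begin{equation}\label{EQ:angle}
\|(I-\Pi)(f-f')\|_N\ge\alpha\|f-f'\|_N\qquad\text{for all }f,f'\in\mathcal K .
\end{equation}
The eigenvalue assumption of \cite{WCS} corresponds to $\Pi=0$. Condition (\ref{EQ:angle}) can hold for a fixed nonzero covariance. For example, on a regular grid let $\mathcal K$ consist of functions of the first coordinate $x^{(1)}$, and let $\eta(x)=\xi\{\cos(2\pi x^{(1)})+\cos(2\pi x^{(2)})\}$ with $\xi\sim\cN(0,1)$. Then (\ref{EQ:angle}) holds with $\varrho=1$ and $\alpha=2^{-1/2}$.

Suppose that $N=O(n^{\max(1,a)})$. We claim that there is a network estimator, not depending on $G$ or $\tau$, such that
\begin{equation}\label{EQ:rate}
\|\widehat f-f_0\|_N^2\le C(nN^\varrho)^{-\theta/(\theta+1)}
\end{equation}
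with probability at least $1-2\delta$, for every $f_0\in\mathcal K$ and every covariance in $\mathcal S$ that satisfies (\ref{EQ:angle}). This is $o(n^{-1})$ when $N\gg n^{1/(\varrho\theta)}$.

By Theorem \ref{THM:price}, a bounded $M$ is attainable, so it suffices to study the oracle. Let $Y\sim\cN(f_0,M\Sigma/n)$ and $\|g\|_*=\|(I-\Pi)g\|_N$. The oracle minimizes $\|Y-f\|_*$ over $f\in\mathcal F_h$. If $f^*\in\mathcal F_h$ is within $h$ of $f_0$, then
\[
\|\widehat f-f_0\|_*^2\le h^2+2\langle Y-f_0,\widehat f-f^*\rangle_* .
\]
For fixed $g$, the variance of $\langle Y-f_0,g\rangle_*$ is at most $2BM\|g\|_*^2/(nN^\varrho)$. A union bound gives, with probability at least $1-\delta$,
\[
\|\widehat f-f_0\|_*^2\lesssim h^2+(nN^{\varrho})^{-1}\log(|\mathcal F_h|/\delta).
\]
By (\ref{EQ:angle}), $\|\widehat f-f_0\|_N\le h+(\|\widehat f-f_0\|_*+h)/\alpha$. Take $h^2=(nN^\varrho)^{-\theta/(\theta+1)}$. The claim follows from (\ref{EQ:attain}), with action space $\mathcal F_h$ and with loss one when (\ref{EQ:rate}) fails.

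Some condition relating $\mathcal K$ to $G$ is needed. Suppose that $\mathcal K$ contains a segment in a direction $g$ from the reproducing kernel Hilbert space of a fixed $G$, with $\|g\|_N\gtrsim1$. Then $g^\top\Sigma^{-1}g$ is bounded, and a two-point argument rules out superconvergence even for the oracle.

\subsection{Example 2: its failure above the threshold}

Suppose that $N/n^{\max(1,a)}\to\infty$, and let $f_0\equiv\mu$ be constant. Let $\lambda\to\infty$ so slowly that $D=\lceil n\lambda^2\rceil$ satisfies $D<N$ and $2\lambda\le ND^{-a}$. Take $\tau\equiv1$ and
\[
\eta_i=\xi_i(\sqrt N e_1+b),\qquad \xi_i\sim\cN(0,1),\quad b\in\mathrm{span}(e_2,\ldots,e_{D+1}),\quad \lambda/2\le|b|^2\le2\lambda .
\]
These rank-one covariances satisfy (A3). If $b$ is known, the estimator $N^{-1/2}\langle e_1,\overline Y\rangle-\langle b,\overline Y\rangle/|b|^2$ is unbiased for $\mu$. Its variance is $n^{-1}(N^{-1}+|b|^{-2})=o(n^{-1})$.

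If $b$ is unknown, no estimator superconverges over this family. Give $b$ independent $\cN(0,\lambda/D)$ coordinates, so that the constraint on $|b|$ holds with probability tending to one. Reveal the vector $y=(\mu+\xi_i)_{i\le n}$. Given $y$, the $D$ vectors $(\langle e_k,Y_i\rangle)_{i\le n}$, $2\le k\le D+1$, are independent with law
\[
\cN\big(0,\,I+(\lambda/D)(y-\mu\mathbf 1)(y-\mu\mathbf 1)^\top\big),
\]
and the other coordinates carry no further information. For $A,A'\succeq I$, the two Kullback--Leibler divergences between $\cN(0,A)$ and $\cN(0,A')$ sum to $\frac12\tr\{A^{-1}(A-A')A'^{-1}(A-A')\}\le\frac12\|A-A'\|_F^2$. The divergence between $\mu=0$ and $\mu=h\in(0,1]$ is therefore at most
\[
\frac{nh^2}{2}+\frac{\lambda^2}{2D}\,\E\big(2h\sqrt n\,|y|+nh^2\big)^2\le nh^2\Big(\frac12+\frac{5n\lambda^2}{D}\Big)\le 5.5\,nh^2 .
\]
Take $h=1/(10\sqrt n)$ and apply Pinsker's inequality. For large $n$, every estimator has $\Pr\{|\widehat\mu-\mu|\ge1/(20\sqrt n)\}\ge0.4$ for some $\mu\in\{0,h\}$ and some permitted $b$.

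\section{Discussion}\label{SEC:disc}

When $N=o(n^{\max(1,a)})$, the minimax theory of the mean in model (\ref{EQ:model}) reduces to that of one Gaussian vector with known covariance. Beyond this threshold the reduction fails, and (\ref{EQ:price}) gives the order of the loss.

The threshold and the last term of (\ref{EQ:price}) are already forced by problems about a constant mean. Our lower bound for the term $D_*/n$ uses a problem about linear contrasts. We do not know whether that term can be reduced for estimation in the empirical norm alone. The proofs also rely on Gaussianity and a common design.

\section{Supplementary Material}\label{SEC:supp}

We use the following standard facts.
\begin{description}
\item[(F1)] If $\mathbf Z$ is a standard Gaussian matrix with $m$ columns, then $\E\|S^{1/2}\mathbf Z\|\le\sqrt{m\|S\|}+\sqrt{\tr S}$ \cite[Proposition 10.1]{HMT}. A function of $\mathbf Z$ that is $L$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.
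\item[(F2)] Let $\widetilde S$ be the sample second moment of $m$ independent $\cN(0,S)$ vectors, with $\|S\|\le1$. For $s\ge1$, with probability at least $1-e^{-s}$, we have $\|\widetilde S-S\|\le C\{\sqrt{(\tr S+s)/m}+(\tr S+s)/m\}$, where $C$ is absolute \cite{KL}.
\item[(F3)] If $\Gamma\succeq\nu I$, then $\TV(\cN(b,\Gamma),\cN(0,\Gamma))\le|b|/\sqrt\nu$ and $\TV(\cN(0,\Gamma'),\cN(0,\Gamma))\le2\|\Gamma'-\Gamma\|_F/\nu$. Both follow from Pinsker's inequality.
\end{description}

\subsection{Subtracting an unknown Gaussian}

Fix $\gamma\in(0,1/4]$. In this subsection the constants depend only on $\gamma$, and $m$ is at least a constant $m_0(\gamma)$. Let $\phi$ be the standard normal density on $\R^p$, and let $u$ be uniform on the unit sphere of $\R^m$. For a real $p\times m$ matrix $X$, define
\begin{equation}\label{EQ:kernel}
k_X(z)=\phi(z)\,\E_u\exp\big(\mathrm i\,z^\top Xu+|Xu|^2/2\big),\qquad z\in\R^p .
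\end{equation}
The function $k_X$ is real, by the symmetry of $u$. It also satisfies
\begin{equation}\label{EQ:crude}
\int k_X=1,\qquad |k_X(z)|\le\phi(z)\,\E_ue^{|Xu|^2/2}.
\end{equation}
It can take negative values. The first lemma shows that its negative part is exponentially small.

\begin{lemma}\label{LEM:pos}
There is $c_0>0$ such that, for every $p$, the conditions $\|X\|^2\le(1-\gamma)m$ and $\|X\|_F^2\le c_0m^2$ imply $\|k_X\|_{L^1}\le1+e^{-c_0m}$.
\end{lemma}

\begin{proof}
Put $c_1=\gamma^3/128$ and $c_0=\gamma c_1/8$. The norm $\|k_X\|_{L^1}$ does not change if we multiply $X$ by orthogonal matrices, or add or delete zero rows. So assume that $p=m$ and $X=\diag(\sqrt{m\sigma_j})$, where $0\le\sigma_j\le1-\gamma$ and $\sigma:=\sum_j\sigma_j\le c_0m$. Write $b(z)=\sum_j\sigma_jz_j^2$.

\emph{An integral formula.} Let $F(v)=\exp(\mathrm i\sum_j\sqrt{\sigma_j}z_jv_j+\frac12\sum_j\sigma_jv_j^2)$, and let $\overline F(s)$ be its average over the sphere $|v|^2=2s$. Then $k_X(z)=\phi(z)\overline F(m/2)$. For $\mathrm{Re}\,\zeta>1-\gamma$, compute $(2\pi)^{-m/2}\int e^{-\zeta|v|^2/2}F(v)\,dv$ in polar and in Cartesian coordinates. This gives
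\[
\int_0^\infty e^{-\zeta s}\frac{s^{m/2-1}}{\Gamma(m/2)}\overline F(s)\,ds=\prod_{j=1}^m(\zeta-\sigma_j)^{-1/2}\exp\Big\{-\frac{\sigma_jz_j^2}{2(\zeta-\sigma_j)}\Big\}.
\]
The right side is integrable on vertical lines. Fourier inversion at $s=m/2$ shows that, for each $x>1-\gamma$,
\begin{equation}\label{EQ:contour}
k_X(z)=K_m\phi(z)\int_\R e^{H(x+\mathrm iy)}\,dy,\qquad
H(\zeta)=\frac m2(\zeta-1)-\frac12\sum_j\Big\{\log(\zeta-\sigma_j)+\frac{\sigma_jz_j^2}{\zeta-\sigma_j}\Big\}.
\end{equation}
Here $K_m=\Gamma(m/2)e^{m/2}/\{2\pi(m/2)^{m/2-1}\}$, which is at most $\sqrt m$ by Stirling's formula.

\emph{Positivity when $b(z)\le c_1m$.} For $|x-1|\le\gamma/2$, put $d_j=x-\sigma_j\in[\gamma/2,2]$. Then
\[
2H'(x)=m\Big(1-\frac1x\Big)-\sum_j\frac{\sigma_j}{xd_j}+\sum_j\frac{\sigma_jz_j^2}{d_j^2}.
\]
The two sums together are at most $4\{\sigma+b(z)\}/\gamma^2\le\gamma m/16$ in absolute value. At $x=1\pm\gamma/2$, the first term has sign $\pm$ and absolute value at least $\gamma m/3$. So $H'(x)=0$ for some $x$ in this interval. Fix that $x$. We have
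\[
\mathrm{Re}\,H(x+\mathrm iy)-H(x)=-\frac14\sum_j\log\Big(1+\frac{y^2}{d_j^2}\Big)+\frac12\sum_j\frac{\sigma_jz_j^2}{d_j}\,\frac{y^2}{d_j^2+y^2}.
\]
Since $y^2/(d_j^2+y^2)\le4d_j^{-2}\log(1+y^2/4)$ and $16b(z)/\gamma^3\le m/8$,
\[
-my^2/\gamma^2\le\mathrm{Re}\,H(x+\mathrm iy)-H(x)\le-(m/8)\log(1+y^2/4).
\]
Next, $H(x)$ and $H''(x)$ are real, $H'(x)=0$, and $|H'''|\le Cm$ on the vertical line. Hence $|\mathrm{Im}\,H(x+\mathrm iy)|\le Cm|y|^3$, which is at most $1$ for $|y|\le m^{-2/5}$. It follows that
\[
\mathrm{Re}\int_\R e^{H(x+\mathrm iy)-H(x)}dy\ge\cos(1)\int_{|y|\le m^{-2/5}}e^{-my^2/\gamma^2}dy-\int_{|y|>m^{-2/5}}(1+y^2/4)^{-m/8}dy .
\]
The first term has order $m^{-1/2}$, and the second is $O(e^{-cm^{1/5}})$. Therefore $k_X(z)>0$.

\emph{The remaining mass.} Formula (\ref{EQ:contour}) with $z=0$ and $x=1$ gives
\[
\E_ue^{|Xu|^2/2}\le\sqrt m\prod_j(1-\sigma_j)^{-1/2}\int_\R(1+y^2)^{-m/4}dy\le4\sqrt m\,e^{\sigma/(2\gamma)}.
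\]
By Markov's inequality,
\[
\int_{b(z)>c_1m}\phi(z)\,dz\le e^{-c_1m/4}\prod_j(1-\sigma_j/2)^{-1/2}\le e^{-c_1m/4+\sigma/2}.
\]
Since $\sigma/\gamma\le c_1m/8$, (\ref{EQ:crude}) shows that the negative part satisfies $\int k_X^-\le4\sqrt m\,e^{-c_1m/8}$. Finally, $\|k_X\|_{L^1}=1+2\int k_X^-$.
\end{proof}

We now apply the kernel to several blocks of coordinates, which may be dependent. Let $J_1,\ldots,J_L$ be a partition of $\{1,\ldots,p\}$. Let $u_1,\ldots,u_L$ be independent and uniform on the unit sphere of $\R^m$. Define the $p\times p$ matrix $U$ by $U_{jk}=\langle u_l,u_{l'}\rangle$ for $j\in J_l$ and $k\in J_{l'}$.

\begin{lemma}\label{LEM:sub}
There are $c>0$ and a randomized map $X\mapsto Z\in\R^p$ with the following property. Suppose that the $m$ columns of $X$ are independent $\cN(0,S)$ vectors, with $\|S\|\le1-2\gamma$ and $\sum_{j\in J_l}S_{jj}\le cm$ for each $l$. Then $0\preceq S\circ U\preceq(1-2\gamma)I$, and
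\[
\TV\big(\mathrm{Law}(Z),\ \E_U\,\cN(0,I-S\circ U)\big)\le(1+e^{-cm})^L-1 .
\]
For $L=1$, the mixture on the left is $\cN(0,I-S)$.
\end{lemma}

\begin{proof}
The matrix $U$ is positive semidefinite with unit diagonal, so the bounds on $S\circ U$ follow from the Schur product theorem.

Let $X_l$ consist of the rows of $X$ in $J_l$, and put $k(z)=\prod_lk_{X_l}(z_{J_l})$. Draw $Z$ from the density $k^+/\int k^+$. Since $\int k=1$, this density is at $L^1$ distance $\|k\|_{L^1}-1$ from $k$.

Let $W\in\R^p$ have blocks $X_lu_l$. Then $k(z)=\phi(z)\E_u\exp(\mathrm iz^\top W+|W|^2/2)$. Given $u_1,\ldots,u_L$, the vector $W$ is $\cN(0,S\circ U)$. For a scalar $w\sim\cN(0,s)$ with $s<1$,
\[
e^{-z^2/2}\,\E e^{\mathrm izw+w^2/2}=(1-s)^{-1/2}e^{-z^2/\{2(1-s)\}}.
\]
By diagonalization and Fubini's theorem, $\E_Xk$ is exactly the density of $\E_U\cN(0,I-S\circ U)$. It remains to show that $\E\|k\|_{L^1}\le(1+e^{-cm})^L$.

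Put $g(X_l)=\|X_l\|+\|X_l\|_F/\sqrt{c_0m}$. Call block $l$ \emph{bad} if $g(X_l)>\sqrt{(1-\gamma)m}$. Lemma \ref{LEM:pos} applies to every other block. By (F1), if $c$ is small,
\[
\E g(X_l)\le\sqrt m\big(\sqrt{1-2\gamma}+\sqrt c+\sqrt{c/c_0}\big)\le\sqrt m\big(\sqrt{1-\gamma}-\gamma/4\big).
\]
Let $\mathcal B$ be a set of $q$ blocks, and write $X=S^{1/2}\mathbf Z$. The sum $\sum_{l\in\mathcal B}g(X_l)$ is a $2\sqrt q$-Lipschitz function of $\mathbf Z$. So all blocks in $\mathcal B$ are bad with probability at most $e^{-q\gamma^2m/128}$.

Let $W_{\mathcal B}$ be the part of $W$ in these blocks. Its conditional covariance has norm at most $1-2\gamma$ and trace at most $qcm$. Since $-\log(1-x)\le x/\gamma$ on $[0,1-\gamma]$,
\[
\E e^{(1+\gamma)|W_{\mathcal B}|^2/2}\le e^{(1+\gamma)qcm/(2\gamma)} .
\]
If $c\le\gamma^4/160$, H\"older's inequality gives
\[
\E\big[e^{|W_{\mathcal B}|^2/2}\,\mathbf 1\{\text{all blocks in $\mathcal B$ are bad}\}\big]\le e^{qcm/(2\gamma)-q\gamma^3m/160}\le e^{-q\gamma^3m/320}.
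\]
Use (\ref{EQ:crude}) on the bad blocks and Lemma \ref{LEM:pos} on the others, and sum over the possible sets of bad blocks. We obtain
\[
\E\|k\|_{L^1}\le\big(1+e^{-c_0m}+e^{-\gamma^3m/320}\big)^L .
\]
This proves the lemma after decreasing $c$.
\end{proof}

\begin{lemma}\label{LEM:block}
There is $c>0$ with the following property. Let $\kappa\ge0$ be known, and let $A$ be an unknown positive definite matrix with $\tr\{A(A+\kappa I)^{-1}\}\le cm$. From two batches of $m$ independent $\cN(0,A)$ vectors, one can construct a matrix $\widehat A$, depending only on the first batch, and a vector $Z$. With probability at least $1-e^{-cm}$ over the first batch,
\[
A\preceq\widehat A\preceq(1+10\gamma)(A+\kappa I),\qquad \TV\big(\mathrm{Law}(Z\mid\text{first batch}),\,\cN(0,\widehat A-A)\big)\le e^{-cm}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde A$ be the sample second moment of the first batch. Apply (F2) to its vectors multiplied by $(A+\kappa I)^{-1/2}$. For small $c$, with probability at least $1-e^{-cm}$,
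\[
(1-\gamma)(A+\kappa I)\preceq\widetilde A+\kappa I\preceq(1+\gamma)(A+\kappa I).
\]
Put $\widehat A=(\widetilde A+\kappa I)/\{(1-\gamma)(1-2\gamma)\}$. On this event the stated bounds on $\widehat A$ hold, and $S=\widehat A^{-1/2}A\widehat A^{-1/2}$ has $\|S\|\le1-2\gamma$ and $\tr S\le cm$. Multiply the second batch by $\widehat A^{-1/2}$, apply Lemma \ref{LEM:sub} with $L=1$, and multiply the output by $\widehat A^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:std}}

Take four disjoint batches of $m=\lfloor(n-1)/4\rfloor$ residuals from (\ref{EQ:helmert}). Let $c$ be a constant valid in both Lemmas \ref{LEM:sub} and \ref{LEM:block}. We use two constructions.

\paragraph{Construction I.} Apply Lemma \ref{LEM:block} with $A=\Sigma$. Return $\widetilde Y=\overline Y+n^{-1/2}Z$ and $\widehat\Gamma=\widehat A$. If the trace condition of that lemma holds, this is a standardization with $M=(1+10\gamma)(1+B\kappa)$ and error at most $3e^{-cm}$.

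\paragraph{Construction II.} The parameters are $\gamma$, $\kappa\ge0$, $\rho>1$ and an integer $1\le D\le N/(6B)$. Put $t=BND^{-a}$ and $Q_D=I-P_D$.

\emph{Step 1: rescaling.} We estimate the error variances as in \cite{HRK}. From batch 1, compute $s_j=m^{-1}\sum_i(Q_DR_i)_j^2$. Let $v$ be the vector $(Q_D\circ Q_D)^{-1}s$ with its coordinates clipped to $[B^{-1},B]$. The absolute row sums of $Q_D\circ Q_D-I$ are at most $3\max_j(P_D)_{jj}\le1/2$. So the inverse exists and has norm at most $2$ on $\ell^2$ and on $\ell^\infty$.

Write $\tau^2$ for the vector of error variances. By (A3), $\E s=(Q_D\circ Q_D)\tau^2+g$, where $g_j\ge0$ and $\sum_jg_j\le t$. Also $\E s_j\le B+g_j$ and $s_j/\E s_j\sim\chi^2_m/m$. Hence
\begin{equation}\label{EQ:pilot}
\E|v-\tau^2|^2\le C(N/m+t^2),\qquad \max_j|v_j-\tau_j^2|\le2t+2(B+t)\max_j\Big|\frac{s_j}{\E s_j}-1\Big|.
\end{equation}

Condition on batch 1, and multiply $\overline Y$ and the other residuals by $\Lambda=\diag(v)^{-1/2}$. We undo this at the end, which does not affect (\ref{EQ:std}). Until then, $f_0,\eta,\bG,T,\Sigma$ denote the rescaled objects, so that $B^{-2}I\preceq T\preceq B^2I$.

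Let $P$ be the orthogonal projection onto $\Lambda\,\mathrm{range}(P_D)$, and let $Q=I-P$. Since $\Lambda^2\succeq B^{-1}I$, we have $P\preceq B\Lambda P_D\Lambda$. Thus (A1) and (A3) give
\[
P_{jj}\le B^3D/N,\qquad \tr(Q\bG Q)=\E|Q\eta|^2\le Bt .
\]
Put $\omega=\|(T-I)P\|_F$. Then $\omega^2=\sum_jP_{jj}(T_{jj}-1)^2$, and (\ref{EQ:pilot}) yields
\begin{equation}\label{EQ:omega}
\E\omega\le C\big(\sqrt{D/m}+t\big).
\end{equation}

\emph{Step 2: the leading modes.} Apply Lemma \ref{LEM:block} on the range of $P$ to the vectors $PR_i$ from batches 2 and 3. Here $A=P\Sigma P$. We verify the trace condition when we choose the parameters. Call the output $(\widehat A,Z_1)$, extended by zero to $\R^N$.

\emph{Step 3: the error variances.} Apply Lemma \ref{LEM:sub}, with $N$ blocks of size one, to the vectors $\rho^{-1/2}QR_i$ from batch 4. Let $Z_2$ be $\rho^{1/2}$ times the output. Return
\[
\widetilde Y=\overline Y+n^{-1/2}(Z_1+Z_2),\qquad \widehat\Gamma=\widehat A+\rho I-P+\diag(P),
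\]
where $\diag(P)$ is the diagonal part of $P$. The matrix $\widehat\Gamma$ is positive definite and depends only on batches 1 and 2.

\paragraph{The error of Construction II.} Let $\mathcal E$ be the event that the conclusions of Lemma \ref{LEM:block} hold and that $\|T\|+Bt\le(1-2\gamma)\rho$. Condition on batches 1 and 2, and suppose that $\mathcal E$ occurs. Then $S=Q\Sigma Q$ has $\|S\|\le(1-2\gamma)\rho$, and $R_0,Z_1,Z_2$ are independent. At a total variation cost of $e^{-cm}+(1+e^{-cm})^N-1$, we may assume that, given an independent matrix $U$ as in Lemma \ref{LEM:sub},
\[
Z_1\sim\cN(0,\widehat A-P\Sigma P),\qquad Z_2\sim\cN(0,\rho I-S\circ U).
\]
The last covariance is at least $2\gamma\rho I$.

Write $R_0=\eta+T^{1/2}\varepsilon$. By (F3), applied conditionally on $U$, $\eta$, $\varepsilon$ and $Z_1$, replacing $\eta$ by $P\eta$ in $R_0+Z_1+Z_2$ costs at most $\sqrt{Bt/(2\gamma\rho)}$. Given $U$, the resulting sum is centred Gaussian with covariance
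\begin{equation}\label{EQ:GammaU}
\Gamma_U=\widehat A+\rho I+T-PTP-S\circ U\succeq2\gamma\rho I .
\end{equation}
Now $S=T-P+\Delta$, where
\[
\Delta=Q(T-I)Q-(T-I)+Q\bG Q,\qquad \|\Delta\|_F\le2\omega+Bt .
\]
Since $T\circ U=T$, the unknown matrix $T$ cancels, and
\[
\Gamma_U-\widehat\Gamma=-P(T-I)P+\{P\circ U-\diag(P)\}-\Delta\circ U .
\]
We have $|U_{jk}|\le1$, and $\E U_{jk}^2=1/m$ for $j\ne k$. Also $\|P\|_F^2=D$. Therefore
\[
\E_U\|\Gamma_U-\widehat\Gamma\|_F\le3\omega+Bt+\sqrt{D/m}.
\]
Apply (F3), average over batches 1 and 2, and use (\ref{EQ:omega}) and the convexity of $\TV$. The second term of (\ref{EQ:std}) is at most
\begin{equation}\label{EQ:error}
\Pr(\mathcal E^c)+e^{-cm}+(1+e^{-cm})^N-1+C\Big(\sqrt{\frac t\rho}+\frac{t+\sqrt{D/m}}{\rho}\Big),\qquad C=C(B,\gamma).
\end{equation}

\paragraph{The size of $\widehat\Gamma$.} On $\mathcal E$ we have $\widehat\Gamma\preceq(1+10\gamma)P\bG P+\lambda I$, where
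\[
\lambda=\rho+B^3D/N+\{(1+10\gamma)(\|T\|+\kappa)-1\}_+ .
\]
For any $w$, the variance of $w^\top Q\eta$ is at most $Bt|w|^2\le B^3t\,w^\top\Sigma w$. The triangle inequality in $L^2$ then gives $P\bG P+T\preceq(1+\sqrt{B^3t})^2\Sigma$. Since $I\preceq\|T^{-1}\|T$ and $T\preceq\Sigma$,
\begin{equation}\label{EQ:size}
\widehat\Gamma\preceq\big\{(1+10\gamma)(1+\sqrt{B^3t})^2+(\lambda\|T^{-1}\|-1)_+\big\}\,\Sigma\qquad\text{on }\mathcal E.
\end{equation}

\paragraph{Proof of (i).} Fix $\gamma$ with $1+27\gamma\le M$, and take $\kappa=0$. If $N\le cm$, use Construction I. For large $n$, the case $N>cm$ occurs only if $a>1$. In that case use Construction II with
\[
D=\lceil(nN^{1/a})^{1/2}\rceil,\qquad \rho=\frac{1+\gamma}{1-2\gamma}\le1+6\gamma .
\]
Then $D/n$, $D/N$ and $t$ tend to zero. In particular, the trace in Lemma \ref{LEM:block} equals $D\le cm$. Since $N$ is polynomial in $m$, (\ref{EQ:pilot}) and a union bound show that $\|T-I\|\to0$ in probability, uniformly over $\mathcal S$. Hence (\ref{EQ:error}) tends to zero, and the factor in (\ref{EQ:size}) is at most $1+26\gamma+o_P(1)$.

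\paragraph{Proof of (ii).} Take $\gamma=1/4$ and $D=\lceil(nN)^{1/(a+1)}\rceil$. If $D\le N/(6B)$, use Construction II. Otherwise reset $D=N$ and use Construction I, for which we read $P=\Lambda=I$. In both cases $D\le12BD_*$.

Put $k=\lfloor cm/2\rfloor$. The eigenvalues of $A=P\Sigma P$ after the $k$ largest sum to at most the mean squared distance from $PR_i$ to any subspace of dimension at most $k$. For the subspace $P\Lambda\,\mathrm{span}(e_j:j\le k)$, this mean squared distance is at most $B^2Nk^{-a}+B^2D$. Hence
\[
\tr\{A(A+\kappa I)^{-1}\}\le k+B^2(Nk^{-a}+D)/\kappa\le cm
\]
for $\kappa=C(D/n+N/n^{a+1})$ with $C$ large. This settles the case of Construction I.

In Construction II we have $t\le BD/n$. Take $\rho=C'M_*$, with $C'$ large enough that $B^2+Bt\le\rho/2$ and the last term of (\ref{EQ:error}) is at most $\delta/2$. Then $\Pr(\mathcal E^c)\le e^{-cm}$, and the factor in (\ref{EQ:size}) is $O(M_*)$. If $N\le n^{2a+2}$, the other terms of (\ref{EQ:error}) tend to zero as $n\to\infty$, uniformly in $N$.

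If $N>n^{2a+2}$, draw $Z_2\sim\cN(0,\rho I)$ in Step 3 and keep the same $\widehat\Gamma$. The cost $(1+e^{-cm})^N-1$ disappears, and so does the term $S\circ U$ in (\ref{EQ:GammaU}). That covariance now differs from $\widehat\Gamma$ by $O(\sqrt N)$ in Frobenius norm. Since $\sqrt N\le N/n^{a+1}\le\rho/C'$, the total error is again at most $\delta$ for large $C'$ and $n$. \qed

\subsection{Proof of Theorem \ref{THM:price}}

\paragraph{Upper bounds.} Let $(\widetilde Y,\widehat\Gamma)$ be an $(M,\delta/3)$-standardization, and fix a decision problem. For each positive definite matrix $\Gamma$ with rational entries, choose a rule $\psi_\Gamma$ with maximal risk at most $\mathcal R(\Gamma)+\delta/3$. In a fixed enumeration of these matrices, let $\Gamma$ be the first with
\[
\Gamma\preceq\widehat\Gamma/n\qquad\text{and}\qquad\TV\big(\cN(0,\Gamma),\cN(0,\widehat\Gamma/n)\big)\le\delta/3 .
\]
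By (\ref{EQ:std}) and the monotonicity of $\mathcal R$, the rule $\psi_\Gamma(\widetilde Y)$ satisfies (\ref{EQ:attain}). So Theorem \ref{THM:std} gives the sufficiency in (i) and the upper bound in (ii).

\medskip
In the lower bounds we take $\tau\equiv1$. Write $\Psi(x)=\Pr\{|\cN(0,1)|>x\}$.

\begin{lemma}\label{LEM:lower}
Let $4\le D\le N$ and $0<\lambda\le ND^{-a}$. Every attainable $M$ satisfies
\begin{equation}\label{EQ:lower}
\Psi\Big(\sqrt{\frac{M}{1+\lambda/2}}\Big)\le\Psi(1)+\delta+\frac{n\min(2\lambda,\lambda^2)+3}{D-3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbb S$ be the unit sphere of the range of $P_D$. The matrices $\Sigma_v=I+\lambda vv^\top$, $v\in\mathbb S$, belong to $\mathcal S$. We consider a problem in which the statistician may discard one direction and must estimate what remains of an undisclosed contrast. The parameter is $(\mu,w)\in\R^N\times\mathbb S$, with mean vector $\mu$. An action is $(\widehat\mu,u)\in\R^N\times\mathbb S$. With $w_u=w-\langle w,u\rangle u$, the loss is
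\[
\mathbf 1\big\{|\langle w_u,\widehat\mu-\mu\rangle|>|w_u|\sqrt{M/n}\big\}.
\]
The oracle can take $u=v$ and $\widehat\mu=Y$. Hence $\mathcal R(M\Sigma_v/n)\le\Psi(1)$.

Now consider any rule that does not know $v$. Draw $v$ uniformly from $\mathbb S$, put $w=v$, and draw $\mu\sim\cN(0,s^2I)$ independently. At a total variation cost that vanishes as $s\to\infty$, we may treat $\overline Y$ as independent of $(v,R_0,\ldots,R_{n-1})$. Then, given $v$, the vector $R_0$ is independent of $(u,\widehat\mu-\overline Y)$, and
\[
\widehat\mu-\mu=(\widehat\mu-\overline Y)+n^{-1/2}R_0 .
\]
Let $\mathcal A=\{\langle u,v\rangle^2>1/2\}$. Outside $\mathcal A$, the conditional variance of $\langle w_u,R_0\rangle/|w_u|$ is $1+\lambda(1-\langle u,v\rangle^2)\ge1+\lambda/2$. A shift cannot reduce the two-sided tail of a centred normal variable. So the Bayes risk is at least the left side of (\ref{EQ:lower}) minus $\Pr(\mathcal A)$.

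To bound $\Pr(\mathcal A)$, compare with the law $\Pr_0$ under which the residuals are $\cN(0,I)$ and independent of $v$. The spherical cap bound gives $\Pr_0(\mathcal A)\le2e^{-D/4}$. The divergence from $\Pr_0$ is
\[
\KL=\frac{n-1}{2}\{\lambda-\log(1+\lambda)\}\le\frac n4\min(2\lambda,\lambda^2).
\]
Fano's inequality, $\Pr(\mathcal A)\log\{1/\Pr_0(\mathcal A)\}\le\KL+\log2$, bounds $\Pr(\mathcal A)$ by the last term of (\ref{EQ:lower}).
\end{proof}

\paragraph{Necessity in (i).} Suppose that $N\ge c\,n^{\max(1,a)}$ along a subsequence, for some $c\in(0,1]$. Lemma \ref{LEM:lower} applies with $D=\lfloor cn\rfloor$ and any fixed $\lambda\le c$. If $M_\delta(n,N)\to1$ for every $\delta$, then letting $n\to\infty$ and afterwards $\delta\to0$ gives
\[
\Psi\big((1+\lambda/2)^{-1/2}\big)-\Psi(1)\le\lambda^2/c .
\]
The left side has order $\lambda$ as $\lambda\to0$, which is a contradiction.

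\paragraph{The term $D_*/n$ in (ii).} Since $M\ge1$, we may assume that $D_*\ge n$. Take $D=\lfloor D_*\rfloor$ and $\lambda=D/(40n)$. Then $\lambda\le ND^{-a}$, and the last term of (\ref{EQ:lower}) is at most $0.1$ for large $n$. As $\Psi(1)+0.2<\Psi(0.6)$, we obtain $M\ge0.36(1+\lambda/2)\gtrsim D_*/n$.

\paragraph{The term $N/n^{a+1}$ in (ii).} We use a covariance adjustment \cite{Rao} with more covariates than subjects. A related obstruction appears in \cite{Eldan}. We may assume that $N\ge n^{a+1}$, so that $D=2n+2$ is less than $N$ for large $n$. Put $\lambda=ND^{-a-1}$ and $V=\mathrm{span}(e_2,\ldots,e_{D+1})$. For $b\in V$, let
\[
\eta_i=\sqrt\lambda\,\big(\langle b,g_i\rangle e_1+g_i\big),
\]
where $g_i$ is standard normal on $V$. Assumption (A3) holds because $\lambda D=ND^{-a}$. Call the resulting covariance $\Sigma_b$.

Let $f_0=\mu e_1$. We test $\mu=0$ against $\mu=h$, where $h^2=\lambda/(50n)$, under zero-one loss. The contrast $e_1-b$ annihilates $\eta_i$. Hence, for $|b|^2\le10$,
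\begin{equation}\label{EQ:oracle}
\mathcal R(M\Sigma_b/n)\le\frac12\Psi\Big(\frac h2\sqrt{\frac n{11M}}\Big).
\end{equation}

Give $b$ independent $\cN(0,1/D)$ coordinates. The data are a randomization of the vectors $g_i$ and the numbers $y_i=\mu+\sqrt\lambda\langle b,g_i\rangle$. Let $\mathbf W=[\langle g_i,g_{i'}\rangle]_{i,i'\le n}$. This Wishart matrix satisfies $\E\mathbf W^{-1}=I/(D-n-1)=2I/D$. Given the $g_i$, the vector $y$ is $\cN(\mu\mathbf 1,\lambda\mathbf W/D)$. So the divergence between the two hypotheses is at most
\[
\frac{h^2D}{2\lambda}\,\E\,\mathbf 1^\top\mathbf W^{-1}\mathbf 1=\frac{nh^2}{\lambda}=\frac1{50}.
\]
By Pinsker's inequality, every test has average error at least $0.45$. Since $\Pr(|b|^2>10)\le0.1$, its maximal risk is at least $0.35$ for some $b$ with $|b|^2\le10$. If $M$ is attainable, the right side of (\ref{EQ:oracle}) is therefore at least $0.25$. This forces $M\gtrsim nh^2\asymp N/n^{a+1}$, and completes the proof. \qed

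\end{document}
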